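\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Name}{\textsf{Datalog}^\circ}
\newcommand{\N}{\mathbb N}

\title{Tight Convergence Rates for Linear $\Name$ over Commutative Semirings\\ When Only the Cycles Are Stable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear $\Name$ program with $n$ ground atoms is a directed graph on $n$ vertices whose edges are labeled from a commutative semiring. If every element of the semiring is $p$-stable, for some $p\ge1$, then na\"ive evaluation is known to converge in $O(pn)$ steps. The earlier bounds of $O(pn^3)$, and of $O(pn\log L)$ for semirings with $L$ elements, were once claimed to be tight or nearly so. Both claims were withdrawn.

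The proofs of the two earlier bounds only use the stability of weights of closed walks in the graph. This paper determines the convergence rate when the commutative semiring is arbitrary and only the weights of simple cycles are assumed to be $p$-stable, which is the semiring analog of having no negative cycle. For $n\ge3$ the worst-case rate is exactly $p\binom{n+2}{3}+n-1$, so in this setting the first withdrawn lower bound is true. The second is exponentially too large in its dependence on $L$. Over semirings with at most $L$ elements, $L\ge p+2$, the worst-case rate is $\Theta(pn\cdot\min\{n^2,\,1+\log_{p+1}\log_2 L\})$. We also find the leading constant whenever this minimum tends to infinity.
\end{abstract}

\section{Introduction}

$\Name$~\cite{AK} adds aggregation to recursive queries by evaluating their rules over a semiring. Its basic evaluation method, the na\"ive algorithm, applies all of the rules until nothing changes. This may take forever, so guarantees on the number of steps require an assumption. The usual assumption is that the semiring is commutative and \emph{$p$-stable}: for every element $u$, the series $1+u+u^2+\cdots$ stops changing after the term $u^p$.

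For linear programs with $n$ ground atoms, the first guarantee was exponential in $n$~\cite{AK}. Im, Moseley, Ngo and Pruhs~\cite{IMNP} reduced it to $O(pn^3)$, and to $O(pn\log L)$ when the semiring has $L$ elements. They initially claimed a matching lower bound for the first result and a nearly matching one for the second, and retracted both in a revised version. Frisk et al.~\cite{Frisk} have since proved an upper bound of $(2p+1)n$, which is within a factor of about two of optimal.

This seems to make the two bounds of~\cite{IMNP} obsolete. However, their proofs use much less than their statements assume. The first proof applies stability only to the product of the labels around a simple cycle in the graph of the program. The second applies it only to the product around a closed walk. In contrast, the argument in~\cite{Frisk} applies stability to \emph{sums} of such products.

The difference matters because stability of the cycles is a property of the input, and can hold over semirings that are not stable at all. It is also the classical hypothesis for algebraic path problems~\cite{Gondran,GM}. The familiar instance is the Bellman--Ford algorithm, which tolerates negative edges as long as there is no negative cycle. So we ask:
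\begin{quote}
\emph{How fast does a linear program converge if only its cycles are stable? In particular, are the bounds $O(pn^3)$ and $O(pn\log L)$ tight for the hypotheses that their proofs use?}
\end{quote}
We show that the first bound is tight, and we find the exact worst case. We show that the second is not tight, and that the true dependence on $L$ is doubly logarithmic.

\subsection{Background}

Throughout, $S$ is a commutative semiring with $0\ne1$, $p\ge1$ is an integer, and $\lg=\log_2$. For $u\in S$ let $u^{(k)}=1+u+\cdots+u^k$. The element $u$ is \emph{$p$-stable} if $u^{(p)}=u^{(p+1)}$.

Grounding a $\Name$ program gives a polynomial map $f:S^n\to S^n$ with one coordinate for each ground IDB atom. Na\"ive evaluation iterates $f$ from the zero vector. If the program is linear then $f(x)=Ax+b$, and $k+1$ applications of $f$ produce $A^{(k)}b$, where
\[
A^{(k)}=I+A+\cdots+A^k .
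\]

\begin{definition}[Convergence rate]
The \emph{convergence rate} $\rho(A)$ is the least $k$ such that $A^{(k)}=A^{(k+1)}$.
\end{definition}

Since $A^{(k+1)}=I+AA^{(k)}$, the sequence $A^{(k)}$ is constant from $k=\rho(A)$ on. For the worst vector $b$, na\"ive evaluation first reaches its fixpoint after $\rho(A)+1$ applications of $f$.

The \emph{graph of $A$} has vertex set $[n]$ and, for each pair $(i,j)$, an edge from $i$ to $j$ with label $A_{ij}$. The \emph{weight} of a walk is the product of its labels. Loops count as simple cycles.

\begin{definition}[Cycle stability]
The matrix $A$ is \emph{$p$-cycle-stable} if the weight of every simple cycle in its graph is $p$-stable.
\end{definition}

\begin{example}
In $(\mathbb R\cup\{\infty\},\min,+)$, negative numbers are not $p$-stable for any $p$. A matrix is $p$-cycle-stable exactly when its graph has no negative cycle. In a ring the element $1$ is never stable, and $A$ is $p$-cycle-stable exactly when $u^{p+1}=0$ for every simple cycle weight $u$.
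\end{example}

\begin{example}\label{ex:why}
An element of the why-provenance semiring~\cite{BKT,Green} is a family of sets of tags. Addition is union, and the product of two families consists of the pairwise unions of their members. Consider reachability in a digraph in which every edge has its own tag. The weight $u$ of a cycle has a single member, so $u^2=u=u+u$, and the matrix is $1$-cycle-stable. The semiring itself is far from $1$-stable: if there are $t$ tags, then their sum is not $(t-1)$-stable.
\end{example}

The best known bounds for stable semirings are the following. We use them only in the appendices.

\begin{theorem}[{\cite[Theorems 1.1 and 1.2]{Frisk}}]\label{thm:frisk}
Over a $p$-stable commutative semiring, na\"ive evaluation of a $\Name$ program with $n$ ground IDB atoms converges in at most $(2p+2)n$ iterations, and in at most $(2p+1)n$ iterations if the program is linear.
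\end{theorem}

\subsection{Our Results}

Our first result gives the exact worst case.

\begin{theorem}\label{thm:exact}
Let $n\ge3$ and $p\ge1$. The maximum convergence rate of a $p$-cycle-stable $n\times n$ matrix over a commutative semiring is exactly
\[
p\binom{n+2}{3}+n-1 .
\]
\end{theorem}

The upper bound is proved in Section~\ref{sec:exact} and the lower bound in Section~\ref{sec:lower}. As in~\cite{IMNP}, a walk contributes nothing new if one can delete $p+1$ copies of a cycle from it and still have a walk. If the edges used more than $p$ times contain no cycle, then we can order the vertices so that these edges point forward. The backward edges, each used at most $p$ times, then control the length of the walk. An induction handles cycles whose deletion would disconnect the walk.

Our main result concerns the size of the semiring. It is most naturally stated in terms of a parameter that can be finite even when $S$ is not.

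\begin{definition}[Additive dimension]
The \emph{additive dimension} $\dim S$ is the supremum of the integers $d$ for which there are $y_1,\dots,y_d\in S$ whose $2^d$ subset sums are distinct.
\end{definition}

If $S$ has $L$ elements then $1\le\dim S\le\lg L$. If addition is $\min$ or $\max$ then $\dim S=1$. If $S$ is naturally ordered and its chains have at most $H$ elements then $\dim S<H$, because the sums $0,\ y_1,\ y_1+y_2,\dots$ form a chain.

\begin{theorem}\label{thm:dim}
Let $p\ge1$, let $S$ be a commutative semiring of finite additive dimension, and put $\mu=\log_{p+1}\dim S$. Every $p$-cycle-stable $n\times n$ matrix $A$ over $S$ satisfies
\[
\rho(A)<pn\,\bigl(\mu+2\lg(\mu+1)+11\bigr).
\]
In particular, $\rho(A)=O(pn(1+\log_{p+1}\lg L))$ if $S$ has $L$ elements.
\end{theorem}

Thus the factor $\log L$ in~\cite{IMNP} can be replaced by $1+\log_{p+1}\lg L$, without assuming more than that proof uses. For naturally ordered semirings, where~\cite{IMNP} gives $O(Hn)$, we get $O(pn(1+\log_{p+1}H))$ for $p$-cycle-stable matrices.

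The proof is in Section~\ref{sec:dim}. To see where the second logarithm comes from, take $p=1$. Suppose that a walk contributes something new and contains $D$ cycles that can be deleted independently. The proof in~\cite{IMNP} applies the pigeonhole principle to the \emph{products} of subsets of these cycles. We apply it to \emph{sums of} such products. Exchanging one set of $D/2$ cycles for another makes some cycle appear twice, and then stability makes the new walk redundant. Using this, we can multiply any sum of products of $D/2$ cycles by a suitable element and read off whether a given product occurs in the sum. Hence $L\ge 2^{\binom{D}{D/2}}$.

Two more ideas are needed. For $p>1$ an exchange need not create $p+1$ copies of any cycle, so we start from a walk that maximizes a strictly convex function of the multiplicities. Also, an exchange can lengthen the walk, so we use induction on the number of cycles and not on the length.

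Our third result shows that Theorem~\ref{thm:dim} is tight until the bound of Theorem~\ref{thm:exact} takes over. Let $R(n,p,L)$ be the maximum convergence rate of a $p$-cycle-stable $n\times n$ matrix over a commutative semiring with at most $L$ elements. Let $g_n(m)$ be the sum of the first $m$ terms of the sequence
\begin{equation}\label{eq:seq}
n,\quad n-1,\ n-1,\quad n-2,\ n-2,\ n-2,\quad\dots,\quad \underbrace{1,\dots,1}_{n}.
\end{equation}
The sequence has $\binom{n+1}{2}$ terms, and their sum is $\binom{n+2}{3}$. For larger $m$ we set $g_n(m)=\binom{n+2}{3}$.

\begin{theorem}\label{thm:tight}
Let $n,p\ge1$ and $L\ge p+2$, and put
$m=\min\{\lfloor\log_{p+1}\lg L\rfloor,\binom{n+1}{2}\}$. Then
\[
R(n,p,L)=\Theta\bigl(pn(m+1)\bigr).
\]
If $m\ge2$ then, more precisely,
\[
p\,g_n(m)+n-1\ \le\ R(n,p,L)\ \le\ \bigl(1+O(m^{-1/4}\lg m)\bigr)\,p\,g_n(m).
\]
All implied constants are absolute.
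\end{theorem}

The proof is completed in Section~\ref{sec:tight}. In our lower bound instances every product of entries is $p$-stable. So Theorems~\ref{thm:exact} and~\ref{thm:tight} remain true if one assumes stability of all closed walks, or of all products. When the whole semiring is $p$-stable, Theorem~\ref{thm:frisk} remains the better bound.

The appendices contain two consequences. Appendix~\ref{app:nonlinear} extends the doubly logarithmic bound to nonlinear programs in which all products of input values are $p$-stable. Appendix~\ref{app:sums} locates the transition from cubic to linear convergence. The rate can be cubic in $n$ even if every sum of at most $p$ products of entries is $p$-stable, but it is linear if every sum of at most $p+1$ such products is.

\section{Preliminaries}\label{sec:prelim}

In a commutative semiring, $(S,+,0)$ and $(S,\cdot,1)$ are commutative monoids, multiplication distributes over addition, and $0\cdot u=0$. We do not assume idempotence, cancellation or an order.

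It is convenient to allow parallel edges. Let $G$ be a finite directed multigraph on $[n]$ with edge set $E$ and labels $\phi:E\to S$. Its matrix $A$ has as $A_{ij}$ the sum of the labels of the edges from $i$ to $j$. Then $A^{(k)}_{ij}$ is the sum of the weights of the walks from $i$ to $j$ with at most $k$ edges. In this section and in Section~\ref{sec:dim}, $G$ may be any such multigraph whose simple cycles have $p$-stable weights. In Sections~\ref{sec:exact} and~\ref{sec:tight}, $G$ is the graph of $A$, with one edge for each ordered pair.

For $w\in\N^E$ let $|w|=\sum_e w_e$ and $\Phi(w)=\prod_e\phi(e)^{w_e}$. We identify simple paths and simple cycles with their indicator vectors. Fix vertices $i$ and $j$. We call $w$ a \emph{walk vector} if some walk from $i$ to $j$ uses each edge $e$ exactly $w_e$ times. By Euler's theorem, this holds if and only if
\begin{itemize}
\item at every vertex $v$, the out-degree minus the in-degree in $w$ equals $[v=i]-[v=j]$, and
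\item ignoring directions, every edge in the support of $w$ is connected to $i$ within that support.
\end{itemize}
Adding or subtracting a cycle does not affect the first condition.

Now also fix $k$, and let $a=A^{(k)}_{ij}$. A vector $w\in\N^E$ is \emph{absorbed} if $a+\Phi(w)=a$. A walk vector $w$ is \emph{settled} if $|w|\le k$ or $w$ is absorbed. (A short walk need not be absorbed, since addition need not be idempotent.) If every walk vector of length $k+1$ is absorbed, then $A^{(k+1)}_{ij}=a$.

The following lemma is the only place where our main upper bounds use stability. It is the absorption step of~\cite{IMNP}, extended to allow long walks that are already absorbed.

\begin{lemma}\label{lem:descent}
Let $Z$ be a simple cycle. If $w-hZ$ is a settled walk vector for each $h=1,\dots,p+1$, then $w$ is absorbed.
\end{lemma}

\begin{proof}
The vectors $w-hZ$ are distinct. Those of length at most $k$ therefore correspond to distinct summands of $a$. The weights of the others can be added to $a$ without changing it. So for some $a'\in S$,
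\[
a=a'+\sum_{h=1}^{p+1}\Phi(w-hZ)=a'+y\,u^{(p)},
\]
where $y=\Phi(w-(p+1)Z)$ and $u=\Phi(Z)$. Hence $a+\Phi(w)=a'+y\,u^{(p+1)}=a$.
\end{proof}

The next lemma is the only place where we use the additive dimension.

\begin{lemma}\label{lem:separate}
Suppose that $w$ is not absorbed. Let $w_1,\dots,w_d\in\N^E$ satisfy $w_s\le w$ for all $s$, and suppose that $w-w_s+w_t$ is absorbed whenever $s\ne t$. Then $d\le\dim S$.
\end{lemma}

\begin{proof}
For $F\subseteq[d]$ let $\sigma_F=\sum_{t\in F}\Phi(w_t)$. For every $s\in[d]$,
\[
a+\Phi(w-w_s)\,\sigma_F=a+\sum_{t\in F}\Phi(w-w_s+w_t)=
\begin{cases}a+\Phi(w)&\text{if }s\in F,\\ a&\text{if }s\notin F.\end{cases}
\]
These two values are different, so $\sigma_F$ determines $F$.
\end{proof}

Finally, the convexity of $t\mapsto(p+1)^{t/p}$ gives $t+1\ge(p+1)^{t/p}$ for $0\le t\le p$. Multiplying over coordinates gives the following count.

\begin{observation}\label{obs:box}
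If all coordinates of $z$ lie in $\{0,\dots,p\}$, then there are at least $(p+1)^{|z|/p}$ integer vectors $\alpha$ with $0\le\alpha\le z$.
\end{observation}

\section{Upper Bounding the Convergence Rate in Terms of $n$ and $p$}\label{sec:exact}

Here we prove the upper bound in Theorem~\ref{thm:exact}. Put $\tau(r)=\binom{r+2}{3}$ and $K(r)=p\,\tau(r)+r-1$.

\begin{lemma}\label{lem:exactupper}
Every $p$-cycle-stable $n\times n$ matrix $A$ satisfies $\rho(A)\le K(n)+[n=2]$.
\end{lemma}

We begin with a way to measure the length of a walk. Suppose that $r$ vertices are numbered $1,\dots,r$. The \emph{span} of an edge $e=(v,v')$ is $\ell(e)=v-v'+1$. The edge is \emph{backward} if $v'\le v$, and \emph{forward} otherwise. Forward edges have span at most $0$. For $1\le s\le r$ there are exactly $s$ backward edges of span $r+1-s$. So the spans of the backward edges are the terms of~\eqref{eq:seq} with $n=r$, and they sum to $\tau(r)$.

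\begin{observation}\label{obs:length}
If $w$ is the vector of a walk from $i$ to $j$ on these $r$ vertices, then
\[
|w|=j-i+\sum_e w_e\,\ell(e)\ \le\ r-1+\sum_{e\text{ backward}}w_e\,\ell(e).
\]
\end{observation}

\begin{proof}
The quantities $1-\ell(e)=v'-v$ telescope along the walk to $j-i$.
\end{proof}

Let $w$ be the vector of a walk whose set of visited vertices is $U$. A simple cycle $Z$ is \emph{heavy} for $w$ if $w\ge(p+1)Z$. It is \emph{removable} if, in addition, the support of $w-(p+1)Z$ connects all of $U$ when directions are ignored.

\begin{lemma}\label{lem:removable}
Let $r=|U|$.
\begin{enumerate}
\item[(a)] If $w$ has no heavy cycle, then $|w|\le K(r)$.
\item[(b)] If $w$ has no removable cycle, then $|w|\le K(r)+[r=2]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The edges with $w_e>p$ form an acyclic graph. Number $U$ so that all of them are forward, and apply Observation~\ref{obs:length}.

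(b) We use induction on $r$, over walks with arbitrary endpoints. By (a) we may assume that there is a heavy cycle $Z$. Since $Z$ is not removable, the support of $w-(p+1)Z$ splits $U$ into components $U_1,\dots,U_c$ with $c\ge2$. In particular $r\ge2$. Let $r_s=|U_s|$, and let $w_s$ be the restriction of $w-(p+1)Z$ to $U_s$.

Within each component, the total out-degree equals the total in-degree. Hence the two endpoints of the walk lie in the same component. By Euler's theorem, each $w_s$ is the vector of a walk that visits exactly $U_s$. This walk may be closed, and it may be empty if $r_s=1$.

A cycle $Z'$ that is removable for $w_s$ would be removable for $w$. Indeed, in $w-(p+1)Z'$ each of $U_1,\dots,U_c$ is still connected, and the edges of $Z$ that join them are still present. So the induction hypothesis applies to each $w_s$, and gives
\[
|w_s|\le K(r_s)+[r_s=2]\le p\,\tau(r_s)+r_s .
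\]
If $r=2$, then $|w|\le2(p+1)+2K(1)=4p+2=K(2)+1$, as required.

Now let $r\ge3$, and write $\Sigma=\sum_s\tau(r_s)$. If $|Z|\le r-1$, then
\[
|w|\le(p+1)(r-1)+p\Sigma+r .
\]
If $|Z|=r$, then $Z$ alone connects $U$, so any heavy cycle of any $w_s$ would be removable for $w$. Hence (a) applies to each $w_s$, and
\[
|w|\le(p+1)r+p\Sigma+r-c .
\]
As $p\ge1$ and $c\ge2$, in both cases $|w|\le p\Sigma+pr+2r-2$.

The identity $\tau(x+y)-\tau(x)-\tau(y)=xy(x+y+2)/2$ shows that $\tau$ is superadditive, and that
\[
\Sigma\le\tau(r_1)+\tau(r-r_1)\le\tau(r)-\tfrac12(r-1)(r+2).
\]
Therefore
\[
|w|\le K(r)+(r-1)-\tfrac p2(r-2)(r+1)\le K(r),
\]
where the last step uses $r\ge3$ and $p\ge1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exactupper}]
Let $k=K(n)+[n=2]$, and fix $i$ and $j$. The function $K(r)+[r=2]$ is increasing in $r$. So by Lemma~\ref{lem:removable}, every walk vector $w$ of length $k+1$ has a removable cycle $Z$. The vectors $w-hZ$, for $1\le h\le p+1$, are then walk vectors of length at most $k$. By Lemma~\ref{lem:descent}, $w$ is absorbed.
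\end{proof}

\section{Lower Bounds on the Convergence Rate}\label{sec:lower}

The following lemma, with $m=\binom{n+1}{2}$, completes the proof of Theorem~\ref{thm:exact}. The idea of making many edges share one long return path comes from the lower bound attempt in~\cite[Section~4]{IMNP}. We use the graph that makes Observation~\ref{obs:length} an equality, and we label it with nilpotent variables.

\begin{lemma}\label{lem:lower}
For $1\le m\le\binom{n+1}{2}$ there is an $n\times n$ matrix $A$, over a commutative semiring with $2^{(p+1)^m}$ elements, such that every product of entries of $A$ is $p$-stable and $\rho(A)\ge p\,g_n(m)+n-1$.
\end{lemma}

\begin{proof}
Let $S_{p,m}$ be the semiring of polynomials in commuting variables $\xi_1,\dots,\xi_m$ with Boolean coefficients, subject to $\xi_t^{p+1}=0$ for all $t$. Its elements are the sets of monomials whose exponents are all at most $p$. Addition is union. Multiplication forms all pairwise products and discards those with an exponent above $p$. There are $2^{(p+1)^m}$ elements.

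Label the edges $(v,v+1)$ with $1$. Let $e_1,\dots,e_m$ be $m$ backward edges of largest span, and label $e_t$ with $\xi_t$. Label all other edges with $0$. A product $u$ of entries either equals $1$ or satisfies $u^{p+1}=0$. Since $1+1=1$, it is $p$-stable in both cases.

Some walk from $1$ to $n$ has weight $\xi_1^p\cdots\xi_m^p$. To get one, take the path $1,2,\dots,n$, and for each $t$ add $p$ copies of the cycle that $e_t$ closes with this path. Conversely, every walk from $1$ to $n$ with this weight uses each $e_t$ exactly $p$ times, and otherwise uses only edges of span $0$. By Observation~\ref{obs:length} its length is exactly $k=n-1+p\,g_n(m)$. So this monomial belongs to $A^{(k)}_{1n}$ but not to $A^{(k-1)}_{1n}$.
\end{proof}

The same graph settles Example~\ref{ex:why}. Take the path and all backward edges, and give every edge its own tag. The set of all tags first appears in $A^{(k)}_{1n}$ at $k=\binom{n+2}{3}+n-1$. By Theorem~\ref{thm:exact} with $p=1$, this is exactly the worst-case rate for the why-provenance of reachability on $n\ge3$ vertices, with loops allowed.

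For very small semirings we use a single cycle, as in the standard lower bound of~\cite{AK}.

\begin{lemma}\label{lem:small}
There is an $n\times n$ matrix $A$, over a $p$-stable commutative semiring with $p+2$ elements, such that $\rho(A)\ge pn+n-1$.
\end{lemma}

\begin{proof}
Use the set $\{-\infty,0,1,\dots,p\}$, with $\max$ as addition and $\min\{p,x+y\}$ as multiplication. This semiring is $p$-stable. Label the edges $(v,v+1)$ with the integer $0$, the edge $(n,1)$ with the integer $1$, and all other edges with $-\infty$. The entry $A^{(k)}_{1n}$ first equals $p$ at $k=pn+n-1$.
\end{proof}

\section{Bounding the Convergence Rate in Terms of the Additive Dimension}\label{sec:dim}

Theorem~\ref{thm:dim} is a special case of the following lemma.

\begin{lemma}\label{lem:dim}
Let $A$ be the matrix of a multigraph on $n$ vertices whose simple cycles have $p$-stable weights. Suppose that $\mu=\log_{p+1}\dim S$ is finite, and let $M=\lceil\mu+2\lg(\mu+1)+10\rceil$. Then $\rho(A)\le pMn-1$.
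\end{lemma}

Let $D=pM$ and $k=Dn-1$, and fix $i$ and $j$. We will show that every walk vector is settled.

A \emph{decomposition} of a walk vector $w$ is an expression $w=P+Z_1+\cdots+Z_N$, where $P$ is a simple path from $i$ to $j$ and the $Z_t$ are simple cycles, not necessarily distinct. If $i=j$ then $P$ consists of the vertex $i$ alone. Erasing cycles from a walk one at a time shows that a decomposition always exists.

Our first step is to find many cycles that can be deleted or repeated independently.

\begin{lemma}\label{lem:leaves}
Every decomposition of a walk vector $w$ with $|w|\ge Dn$ has $D$ cycles $Y_1,\dots,Y_D$, at different positions in the decomposition, such that
\[
w(x):=w+\sum_{t=1}^D(x_t-1)Y_t
\]
is a walk vector for every $x\in\N^D$.
\end{lemma}

\begin{proof}
Call $P,Z_1,\dots,Z_N$ the \emph{pieces}. Their numbers of vertices sum to $|w|+1>Dn$, so some vertex $v$ lies on at least $D+1$ pieces. Let $\Gamma$ be the graph on the pieces in which two pieces are adjacent if they share a vertex. It is connected because $w$ is a walk vector.

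In $\Gamma$, take a shortest path from $P$ to the set of pieces that contain $v$. Let $Q$ be its last piece, which may be $P$ itself. No other piece on this path contains $v$. Attach $D$ further pieces that contain $v$ as children of $Q$, and extend the result to a spanning tree of $\Gamma$ rooted at $P$. The subtrees below these $D$ children are disjoint, and each contains a childless node. Let $Y_1,\dots,Y_D$ be such nodes, one from each subtree. None is the root, so all are cycles.

The remaining pieces form a subtree that contains $P$ and the parent of every $Y_t$. So their union is connected, contains $i$, and meets every $Y_t$. Euler's theorem now shows that $w(x)$ is a walk vector.
\end{proof}

The second step is the heart of the proof. Consider the ways of choosing $D$ of these cycles with repetition. Stability can only handle the choices that repeat some cycle more than $p$ times. We show that in a semiring of small dimension, absorbing those choices forces all of the others to be absorbed too.

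\begin{lemma}\label{lem:spread}
In the setting of Lemma~\ref{lem:leaves}, suppose that $w(x)$ is absorbed whenever $|x|=D$ and $\max_t x_t>p$. Then $w(x)$ is absorbed whenever $|x|=D$.
\end{lemma}

\begin{proof}
Suppose not. Among the $x\in\N^D$ with $|x|=D$ for which $w(x)$ is not absorbed, let $z$ maximize the Euclidean norm $\|z\|$. By assumption, all coordinates of $z$ are at most $p$. By Observation~\ref{obs:box}, there are at least $(p+1)^M$ integer vectors $\alpha$ with $0\le\alpha\le z$.

Group these vectors according to the pair $(|\alpha|,\langle\alpha,z\rangle)$. The first coordinate is an integer in $[0,D]$ and the second is an integer in $[0,pD]$. So the number of groups is at most
\[
(pM+1)(p^2M+1)\le(p+1)(p^2+1)M^2<(p+1)^3M^2 .
\]
Hence some group $\mathcal A$ has more than $(p+1)^{M-3}/M^2$ members.

Take distinct $\alpha,\beta\in\mathcal A$, and let $x=z-\alpha+\beta$. Then $x\in\N^D$ and $|x|=D$. Since $\beta-\alpha$ is orthogonal to $z$,
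\[
\|x\|^2=\|z\|^2+\|\beta-\alpha\|^2>\|z\|^2 .
\]
So $w(x)$ is absorbed, by the choice of $z$. Thus Lemma~\ref{lem:separate} applies to $w(z)$ and the vectors $\sum_t\alpha_tY_t$ for $\alpha\in\mathcal A$. It gives $|\mathcal A|\le\dim S=(p+1)^\mu$. Taking logarithms to the base $p+1\ge2$, we get
\begin{equation}\label{eq:contra}
\mu>M-3-2\lg M .
\end{equation}

On the other hand, let $M_0=\mu+2\lg(\mu+1)+10$. Then $10\le M_0\le10(\mu+1)$, so $2\lg M_0<2\lg(\mu+1)+7$. The function $t-2\lg t$ is increasing for $t\ge3$, and $M\ge M_0$. Therefore $M-3-2\lg M\ge M_0-3-2\lg M_0>\mu$, which contradicts~\eqref{eq:contra}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dim}]
Suppose that some walk vector is not settled. Among all unsettled walk vectors and all of their decompositions, choose a vector $w$ and a decomposition with the smallest number $N$ of cycles. We have $|w|\ge k+1=Dn$, so Lemma~\ref{lem:leaves} provides cycles $Y_1,\dots,Y_D$.

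The walk vector $w(x)$ has a decomposition with $N-D+|x|$ cycles. By the minimality of $N$, it is settled whenever $|x|<D$, regardless of its length. Now suppose that $|x|=D$ and $x_t>p$ for some $t$. For $1\le h\le p+1$, the vector $w(x)-hY_t$ equals $w(x')$ for some $x'\in\N^D$ with $|x'|<D$, so it is a settled walk vector. By Lemma~\ref{lem:descent}, $w(x)$ is absorbed.

Lemma~\ref{lem:spread} now shows that $w=w(1,\dots,1)$ is absorbed, a contradiction. So every walk vector is settled. In particular those of length $k+1$ are absorbed, and $A^{(k+1)}_{ij}=A^{(k)}_{ij}$.
\end{proof}

\section{The Leading Constant for Finite Semirings}\label{sec:tight}

This section proves Theorem~\ref{thm:tight}. When $m$ is large but much smaller than $n^2$, Theorem~\ref{thm:dim} and Lemma~\ref{lem:lower} already agree asymptotically. When $m$ is comparable to $n^2$ they differ by a constant factor, and we need one more upper bound. It combines the vertex ordering of Section~\ref{sec:exact} with the exchange argument of Section~\ref{sec:dim}, now applied to edges instead of cycles.

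\begin{lemma}\label{lem:dense}
Let $A$ be a $p$-cycle-stable $n\times n$ matrix, and suppose that $\mu=\log_{p+1}\dim S$ is finite. Then
\[
\rho(A)\le p\,g_n\bigl(\lceil\mu+(2n+2)\lg(2n)\rceil\bigr)+n^2-1 .
\]
\end{lemma}

\begin{proof}
The rate is finite by Lemma~\ref{lem:exactupper}, and we may assume that it is positive. Let $k=\rho(A)-1$. Then for some $i$ and $j$ there is a walk vector of length $k+1$ that is not absorbed. Let $U$ be its set of visited vertices. Let $T$ be the indicator vector of a set of its edges that forms a spanning tree of $U$ when directions are ignored.

Consider the vectors $x\in\N^{U\times U}$ for which $T+x$ is a walk vector of length $k+1$ that is not absorbed. There is at least one. Let $z$ be one of maximum Euclidean norm.

No simple cycle $Z$ satisfies $z\ge(p+1)Z$. Otherwise the vectors $T+z-hZ$, for $1\le h\le p+1$, would contain $T$ and so would be walk vectors of length at most $k$. Then $T+z$ would be absorbed, by Lemma~\ref{lem:descent}. We can therefore renumber $[n]$ so that $z_e\le p$ for every backward edge $e$. Let $B=\sum_{e\text{ backward}}z_e$.

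By Observation~\ref{obs:box}, at least $(p+1)^{B/p}$ integer vectors $\alpha$ with $0\le\alpha\le z$ are supported on backward edges. Group them according to their $n$ in-degrees, their $n$ out-degrees, and the value $\langle\alpha,z\rangle$. Each degree lies in $[0,pn]$ and the inner product lies in $[0,p^2n^2]$. So there are at most $(pn+1)^{2n+2}$ groups.

Let $\alpha\ne\beta$ lie in the same group. The vector $T+z-\alpha+\beta$ is supported in $U\times U$, contains $T$, and has the same degrees as $T+z$. So it is a walk vector of length $k+1$. As before $\|z-\alpha+\beta\|>\|z\|$, so it is absorbed. By Lemma~\ref{lem:separate}, every group has at most $\dim S$ members. Since $\log_{p+1}(pn+1)\le\lg(2n)$, it follows that
\[
B/p\le\mu+(2n+2)\lg(2n).
\]

Finally, apply Observation~\ref{obs:length} to $T+z$. The backward edges of $T$ contribute at most $n(n-1)$. The backward coordinates of $z$ are at most $p$ and sum to $B$, so they contribute at most $p\,g_n(\lceil B/p\rceil)$. Hence
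\[
\rho(A)=|T+z|\le(n-1)+n(n-1)+p\,g_n(\lceil B/p\rceil).\qedhere
\]
\end{proof}

\begin{observation}\label{obs:g}
For $1\le m\le\binom{n+1}{2}$ we have $\max\{mn/3,\ m(n-\sqrt{2m})\}\le g_n(m)\le mn$.
\end{observation}

\begin{proof}
The sequence~\eqref{eq:seq} is nonincreasing, starts at $n$, and has average $(n+2)/3$. Its $m$-th term is $n-(s-1)$ for some $s$ with $\binom s2<m$, and hence with $s-1<\sqrt{2m}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
We start with the lower bounds. If $m=0$, then Lemma~\ref{lem:small} gives $R(n,p,L)\ge pn$. If $m\ge1$, then $2^{(p+1)^m}\le L$, and Lemma~\ref{lem:lower} gives $R(n,p,L)\ge p\,g_n(m)+n-1\ge pmn/3$.

For the upper bounds, first suppose that $m=\binom{n+1}{2}$. Then Lemma~\ref{lem:exactupper} gives $R(n,p,L)\le p\,g_n(m)+n\le(1+3/m)\,p\,g_n(m)$, which proves both claims.

Otherwise, every semiring with at most $L$ elements has $\mu\le\log_{p+1}\lg L<m+1$. Theorem~\ref{thm:dim} gives
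\begin{equation}\label{eq:upper}
R(n,p,L)\le pn\bigl(m+2\lg(m+2)+12\bigr),
\end{equation}
which proves the first claim. For the second claim let $m\ge2$, and put $\Delta=R(n,p,L)-p\,g_n(m)$.
\begin{itemize}
\item If $m^{3/4}\le n$, then~\eqref{eq:upper} and Observation~\ref{obs:g} give $\Delta=O(pm^{3/2}+pn\lg m)$.
\item If $m^{3/4}>n$, then Lemma~\ref{lem:dense} gives $\Delta=O(pn^2\lg(2n))$, because every term of~\eqref{eq:seq} is at most $n$.
\end{itemize}
In both cases $\Delta=O(pn\,m^{3/4}\lg m)$. Dividing by $p\,g_n(m)\ge pmn/3$ finishes the proof.
\end{proof}

\section{Related Work}

Assuming stability only for cycles goes back to Gondran~\cite{Gondran}. In the terminology of Gondran and Minoux~\cite{GM}, the graph has no $p$-absorbing circuit. It is shown there that this implies convergence when multiplication is commutative, with a bound that grows with the number of simple cycles. Mohri~\cite{Mohri} uses a similar graph-dependent condition for his generic shortest-distance algorithm.

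The closest work is~\cite{IMNP}. Its theorems are stated for $p$-stable semirings, but its proofs give the best earlier bounds that we know of under hypotheses on cycles alone. These are $O(pn^3)$ when simple cycles are stable, and $O(pn\log L)$ when closed walks are stable. We take from that paper the use of Euler's theorem to rearrange walks, the basic absorption step, and the idea behind the lower bound graph. The same authors gave the first polynomial bound for nonlinear programs over $p$-stable semirings in~\cite{IMNP2}.

Frisk et al.~\cite{Frisk} replace a walk by a collection of walks that absorb it, some of which may be longer, and they organize the cycles of a walk in a ``loop tree''. Lemma~\ref{lem:descent} and the tree in Lemma~\ref{lem:leaves} are related to these two devices. Their central lemma uses the stability of a sum of cycle weights. Theorem~\ref{thm:exact} and Appendix~\ref{app:sums} show that no proof of a subcubic bound can avoid applying stability to sums.

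Sets with distinct subset sums are called dissociated in additive combinatorics, where the size of the largest one is a standard notion of dimension~\cite{TV}. Lemma~\ref{lem:separate} is similar to a fooling set argument. The use of the strict convexity of the Euclidean norm, together with the pigeonhole principle, is in the spirit of Behrend's construction~\cite{Behrend}.

\appendix

\section{Convergence of Nonlinear Programs}\label{app:nonlinear}

Lemma~\ref{lem:dim} has content even for $n=1$. Applied to one vertex with parallel loops, it says that \emph{a sum of any number of $p$-stable elements is $(pM-1)$-stable}. In a semiring with $L$ elements, $pM=O(p(1+\log_{p+1}\lg L))$. Together with Theorem~\ref{thm:frisk}, this gives a bound for arbitrary programs.

\begin{corollary}
Consider a $\Name$ program, not necessarily linear, with $n$ ground IDB atoms over a commutative semiring $S$ for which $\mu=\log_{p+1}\dim S$ is finite. Suppose that every product of semiring values from the program and its input is $p$-stable, where repeated factors and the empty product are allowed. Then na\"ive evaluation converges within $2pn(\mu+2\lg(\mu+1)+11)$ iterations.
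\end{corollary}

\begin{proof}
The evaluation takes place in the subsemiring generated by these values. Each element of this subsemiring is a finite sum of $p$-stable products, so the subsemiring is $(pM-1)$-stable. By Theorem~\ref{thm:frisk}, $2pMn$ iterations suffice.
\end{proof}

For every $n$, this is tight up to a factor of $2+o(1)$ as $\mu\to\infty$. Over $S_{p,m}$, which has $\mu\le m$, take the path $1,2,\dots,n$ with labels $1$, and add $m$ parallel edges from $n$ to $1$ with labels $\xi_1,\dots,\xi_m$. The monomial $\xi_1^p\cdots\xi_m^p$ first appears in $A^{(k)}_{1n}$ at $k=pmn+n-1$.

\section{Convergence When Short Sums Are Stable}\label{app:sums}

Call a matrix \emph{$(p,r)$-stable} if every sum of at most $r$ products of its entries is $p$-stable. Again, repeated factors and the empty product are allowed. The convergence rate drops from cubic to linear in $n$ exactly when $r$ reaches $p+1$.

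\begin{proposition}
Let $n,p\ge1$.
\begin{enumerate}
\item[(a)] For $1\le r\le p$, there is a $(p,r)$-stable $n\times n$ matrix over a commutative semiring whose convergence rate is at least $\lfloor p/r\rfloor\binom{n+2}{3}$.
\item[(b)] Every $(p,p+1)$-stable $n\times n$ matrix over a commutative semiring has convergence rate at most $(2p+1)n$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $q=\lfloor p/r\rfloor$. Take the matrix of Lemma~\ref{lem:lower} with $q$ in place of $p$ and with $m=\binom{n+1}{2}$. Let $u$ be a sum of at most $r$ nonconstant monomials. Since $p+1>qr$, every term in the expansion of $u^{p+1}$ uses one of these monomials more than $q$ times. So $u^{p+1}=0$, and $u$ is $p$-stable. Since addition is idempotent, $(1+u)^{(h)}=u^{(h)}$ for all $h$, so $1+u$ is $p$-stable too. This covers all sums of at most $r$ products of entries.

(b) By Theorem~\ref{thm:frisk}, it suffices to show that every finite sum $u=\sum_ty_t$ of products of entries is $p$-stable. Let $y=y_{t_1}\cdots y_{t_{p+1}}$ be a term in the expansion of $u^{p+1}$. Let $v$ be the sum of the $y_t$ over the set $\{t_1,\dots,t_{p+1}\}$. Then $v$ is $p$-stable, and $v^{p+1}=y+y'$ for some $y'$. Applying the stability of $v$ repeatedly gives
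\[
v^{(p)}=v^{(p)}+(p+1)y+(p+1)y' .
\]
The stability of $1$ gives $(p+2)y=(p+1)y$, and hence $v^{(p)}+y=v^{(p)}$. Since $u^{(p)}=v^{(p)}+y''$ for some $y''$, we also have $u^{(p)}+y=u^{(p)}$. This holds for every term $y$ of $u^{p+1}$, so $u^{(p+1)}=u^{(p)}$.
\end{proof}

\end{document}
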